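# Sharp rates for threshold-based classification rules outside small sets of a priori probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold is learned from a sample of size $N$ from a two-component mixture with known, nondegenerately varying concentrations. We determine how fast the excess probability of error can decay for all a priori probabilities outside a set of zero $\alpha$-dimensional Hausdorff measure, $0<\alpha\le1$. For arbitrary continuous distributions the best guaranteed rate is $N^{-(1+\alpha)/(2+\alpha)}$, and minimization of the empirical risk attains it. For positive densities with locally Lipschitz derivatives of order $s-1$, $s\ge2$, the rate is the same if $\alpha<1/s$ and jumps to $N^{-2s/(2s+1)}$ at $\alpha=1/s$. A single empirical Bayes rule, with kernel and bandwidth chosen for $s$, attains these rates in probability. In none of these statements can any estimator replace $O_P$ by $o_P$.

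## 1. Introduction

An object belongs to the first of two classes with a priori probability $p$. It is classified from a numerical characteristic $\xi$ by the rule

$$g_t(\xi)=\begin{cases}1,&\xi\le t,\\ 2,&\xi>t.\end{cases}\tag{1}$$

Ivan'ko and Maĭboroda [1] studied two ways of learning $t$ from a mixture with varying concentrations. They assumed that the weighted densities of the classes are smooth and cross transversally at a unique optimal threshold. The minimal empirical risk (MER) estimator then has excess error of order $N^{-2/3}$. The empirical Bayes classification (EBC) estimator has excess error of order $N^{-2/5\cdot 2}=N^{-4/5}$ if the densities have bounded second derivatives.

In this model the law of the learning sample does not involve $p$. For example, one study of a diagnostic marker serves clinics with all prevalences of the disease. So we may fix the distributions and ask *for how many priors $p$ a given rate must fail*. We answer this question in terms of Hausdorff measure.

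The assumptions on the densities turn out to be unnecessary for the MER estimator at a typical prior. For arbitrary continuous distributions and almost every $p$, its excess error multiplied by $N^{2/3}$ converges in law to a multiple of a squared Chernoff variable.

On the other hand, smoothness cannot remove the exceptional priors. Take positive densities with bounded second derivatives. The EBC estimator has rate $N^{-4/5}$ outside a set of priors of dimension at most $1/2$. If only a set of dimension at most $\alpha<1/2$ may be discarded, no estimator guarantees even $N^{-3/5}$, and smoothing gives no gain over the MER estimator. We find the exact order for every $\alpha$ and show that the EBC estimator attains it.

The cube root limit for correctly classified samples is due to Mohammadi and van de Geer [2]; see also [3]. The closest lower bounds are those of Merkl and Mohammadi [4], for a labelled sample and transversal $C^1$ densities. They show that a fixed distribution can defeat any prescribed rate $o(N^{-2/3})$, at the one prior carried by the sample. Our bounds hold on a large set of priors at once and at the critical scale itself (for the scale $N^{-2/3}$, with Lipschitz rather than $C^1$ densities). At a single prior and without assumptions, the best rate for thresholds is only $o(N^{-1/2})$ [5].

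The exponent $(1+\alpha)/(2+\alpha)$ is familiar when a margin condition is *assumed* [6, 7]; see [8] for its interplay with smoothness. Here the margin condition is derived. Statements for almost every level are known in level set estimation [9]. Our proofs borrow Whitney's construction of functions with many critical values [10], Sard's theorem [11, 12], and the use of a random distribution with Fatou's lemma [13].

## 2. The setting of the problem

Let $H=(H_1,H_2)$ be the distribution functions of $\xi$ in the two classes. They are unknown and are always assumed continuous. For $p\in(0,1)$ and $t\in[-\infty,\infty]$, the probability of error of rule (1), its minimum, and the excess error are

$$L_p(t)=p(1-H_1(t))+(1-p)H_2(t),\qquad L^*(p)=\min_tL_p(t),\qquad \mathcal E_p(t)=L_p(t)-L^*(p).$$

The function $L^*$ is concave. We do not assume that a threshold rule is optimal among all rules.

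The observations $\xi_1,\dots,\xi_N$ are independent, and $\xi_j$ has distribution function $w_jH_1+(1-w_j)H_2$. The concentrations $w_j\in[0,1]$ are known and may depend on $N$. A correctly classified sample corresponds to $w_j\in\{0,1\}$. An *estimator* is a sequence of Borel functions $\hat t_N$ of $p$ and the sample, with values in $[-\infty,\infty]$.

Put $\bar w=N^{-1}\sum w_j$ and $\Delta_N=N^{-1}\sum(w_j-\bar w)^2$. The weights used in [1] are

$$a_j^1=1+\frac{(1-\bar w)(w_j-\bar w)}{\Delta_N},\qquad a_j^2=1-\frac{\bar w(w_j-\bar w)}{\Delta_N},\qquad b_j=(1-p)a_j^2-pa_j^1 .$$

The empirical risk

$$L_N(t)=p+\frac1N\sum_{j=1}^Nb_j\mathbb 1\{\xi_j\le t\}$$

has expectation $L_p(t)$. Given a kernel $K$ and a bandwidth $\kappa$, let $K_\kappa(z)=K(z/\kappa)/\kappa$ and

$$u_N(t)=\frac1N\sum_{j=1}^Nb_jK_\kappa(t-\xi_j),\qquad T_N=\{t:u_N(t)=0\}\cup\{\pm\infty\}.$$

The two estimators are

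$$\hat t_N^{MER}=\operatorname*{argmin}_tL_N(t),\qquad \hat t_N^{EBC}=\operatorname*{argmin}_{t\in T_N}L_N(t).$$

*Remark 2.1.* Both minima are attained because $L_N$ takes finitely many values, and any measurable choice of minimizer is allowed. The only change from [1] is that we admit the constant rules $t=\pm\infty$.

For an integer $s\ge1$, let $\mathcal P_s$ consist of the pairs $H$ with densities $h_1,h_2$ such that $h_1+h_2>0$ on $\mathbb R$ and the derivatives $h_i^{(s-1)}$ are locally Lipschitz.

A property holds for *$\alpha$-almost all $p$* if it holds outside a set of zero $\alpha$-dimensional Hausdorff measure $\mathcal H^\alpha$. For $\alpha=1$ this means almost everywhere in Lebesgue measure. Exceptional sets may depend on $H$, and constants in upper bounds may depend on $H$ and $p$.

## 3. Main results

The upper bounds use the condition

**(B)** $\liminf_{N\to\infty}\Delta_N>0$.

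**Theorem 3.1.** *Let* (B) *hold, let $H_1,H_2$ be continuous, and let $0<\alpha\le1$. Then for $\alpha$-almost all $p$,*
$$\mathsf E\,\mathcal E_p(\hat t_N^{MER})=O\big(N^{-(1+\alpha)/(2+\alpha)}\big).$$

Let $W$ be a two-sided Wiener process and $Z=\operatorname{argmin}_\tau(W(\tau)+\tau^2)$. This minimizer is almost surely unique [3, Lemma 2.6]. Put $v(p)=-(L^*)''(p)\ge0$, which exists almost everywhere.

**Theorem 3.2.** *Let* (B) *hold, let $N^{-1}\sum w_j^k$ converge for $k=1,2,3$, and let $H_1,H_2$ be continuous. Then for almost all $p$,*
$$N^{2/3}\mathcal E_p(\hat t_N^{MER})\Rightarrow\big(2\sigma^4v(p)\big)^{1/3}Z^2,\qquad \sigma^2=\lim_{N\to\infty}\frac1N\sum_{j=1}^Nb_j^2\big((1-p)w_j+p(1-w_j)\big).$$

For smooth densities the relevant exponent is

$$\gamma_s(\alpha)=\begin{cases}\dfrac{1+\alpha}{2+\alpha},&0<\alpha<1/s,\\[2mm] \dfrac{2s}{2s+1},&1/s\le\alpha\le1.\end{cases}$$

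We impose the following condition on the EBC estimator.

**(K$_s$)** The kernel $K$ is even, compactly supported and twice continuously differentiable, with $\int K=1$. If $s=2$, then $K\ge0$. If $s\ge3$, then $\int z^kK(z)\,dz=0$ for $1\le k\le s$. The bandwidth is $\kappa=c_0N^{-1/(2s+1)}$ with $c_0>0$.

**Theorem 3.3.** *Let $s\ge2$, let* (B) *and* (K$_s$) *hold, and let $H\in\mathcal P_s$ and $0<\alpha\le1$. Then for $\alpha$-almost all $p$,*
$$\mathcal E_p(\hat t_N^{EBC})=O_P\big(N^{-\gamma_s(\alpha)}\big).$$

The main result is that none of these orders can be improved.

**Theorem 3.4.** *Let $s\ge1$ and $0<\alpha\le1$. There is $c=c(s,\alpha)>0$ with the following property. For any concentrations and any estimator $\hat t_N$, there is a pair $H\in\mathcal P_s$, with positive densities and nondecreasing ratio $h_2/h_1$, such that*
$$\mathcal H^\alpha\Big\{p:\ \limsup_{N\to\infty}\mathsf P\big\{\mathcal E_p(\hat t_N)>cN^{-\gamma_s(\alpha)}\big\}>0\Big\}>0 .$$

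The pair $H$ depends on neither $N$ nor $p$. The case $s=1$ shows that Theorem 3.1 is sharp for every $\alpha$.

**Corollary 3.1.** *Under* (B), *for $s\ge1$,*
$$\inf_{\hat t}\sup_{H\in\mathcal P_s}\dim_{\mathrm H}\big\{p:\mathcal E_p(\hat t_N)\ne O_P(N^{-\gamma})\big\}=\begin{cases}\min\Big\{\dfrac{2\gamma-1}{1-\gamma},\dfrac1s\Big\},&\dfrac12\le\gamma\le\dfrac{2s}{2s+1},\\[2mm]1,&\gamma>\dfrac{2s}{2s+1}.\end{cases}$$
*For the class of all continuous pairs, the formula holds with $s=1$.*

Indeed, if $\gamma\le\gamma_s(\alpha)$, then Theorem 3.1 or 3.3 provides an estimator for which the set in question is always $\mathcal H^\alpha$-null. If $\gamma>\gamma_s(\alpha)$, this set contains the set in Theorem 3.4.

## 4. Proofs of the theorems

The letters $c,C$ denote positive constants that do not depend on $N$. In the upper bounds $N$ is large, so the weights $b_j$ are uniformly bounded by (B).

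### Proof of Theorem 3.1

Put $S=H_1+H_2$. Define $L_q$, $L^*(q)$ and $\mathcal E_q$ for all real $q$ by the same formulas, and let $\theta_q$ be a minimizer of $L_q$. Since $L_q(t)=H_2(t)+q(1-S(t))$, the number $1-S(\theta_q)$ is a supergradient of $L^*$ at $q$. Hence $q\mapsto S(\theta_q)$ is nondecreasing.

For fixed $p$ write

$$\theta=\theta_p,\qquad d(t)=|S(t)-S(\theta)|,\qquad \Lambda(x)=\int_p^{p+x}\big(S(\theta_q)-S(\theta)\big)\,dq .$$

Then $L^*(p+x)=L^*(p)+x(1-S(\theta))-\Lambda(x)$, and therefore

$$\mathcal E_p(t)=\mathcal E_{p+x}(t)+x\big(S(t)-S(\theta)\big)-\Lambda(x).\tag{2}$$

We need two lemmas about the condition

$$\Lambda(x)=O(|x|^{1+\alpha}),\qquad x\to0.\tag{3}$$

**Lemma 4.1.** *If $0<\alpha\le1$, then* (3) *holds for $\alpha$-almost all $p$. If* (3) *holds with some $\alpha>0$, then $\mathcal E_p(t)\ge c\,d(t)^{1+1/\alpha}$ for all $t$.*

*Proof.* Let $\nu$ be the Stieltjes measure of $q\mapsto S(\theta_q)$. Its mass is at most $2$, and $\Lambda(x)\le|x|\,\nu[p-|x|,p+|x|]$. By the density theorem [14, Proposition 4.9], the set where $\limsup_{x\downarrow0}x^{-\alpha}\nu[p-x,p+x]>A$ has $\mathcal H^\alpha$-measure at most $C/A$. Letting $A\to\infty$ proves the first assertion.

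Since $\Lambda(x)\le2|x|$, condition (3) gives $\Lambda(x)\le C|x|^{1+\alpha}$ for all $x$. By (2), $\mathcal E_p(t)\ge x\,d(t)-Cx^{1+\alpha}$ for all $x\ge0$. Choose $x$ so that $Cx^\alpha=d(t)/2$. □

**Lemma 4.2.** *Let* (3) *hold with some $\alpha>0$. Put $X_N=L_N-L_p$ and $\varepsilon=N^{-1/(2+\alpha)}$. There are random variables $Y_N\ge0$ with $\mathsf EY_N^2\le C$ such that, for all $t$,*
$$|X_N(t)-X_N(\theta)|\le Y_N\varepsilon(\varepsilon^\alpha+d(t)).\tag{4}$$
*Put $R_N=(1+Y_N^{1+\alpha})\varepsilon^{1+\alpha}$. Then, for each $A>0$ and all $t,t'$,*
$$AY_N\varepsilon(\varepsilon^\alpha+d(t))\le\tfrac14\mathcal E_p(t)+C_AR_N,\tag{5}$$
$$L_N(t)\le L_N(t')\ \Longrightarrow\ \mathcal E_p(t)\le2\mathcal E_p(t')+CR_N.\tag{6}$$

*Proof.* We first show that

$$\mathsf E\sup_{d(t)\le r}|X_N(t)-X_N(\theta)|^2\le Cr/N,\qquad r>0.\tag{7}$$

Symmetrize with independent random signs and condition on the sample. On each side of $\theta$, the supremum becomes a maximum of partial sums of independent centred terms, ordered by the values $\xi_j$. Doob's inequality now bounds the left side of (7) by $CN^{-2}\sum b_j^2\,\mathsf P\{d(\xi_j)\le r\}$. Each of these probabilities is at most $2r$, which gives (7).

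Let $Y_N$ be the smallest number satisfying (4). Apply (7) with $r=2^k\varepsilon^\alpha$, $k\ge0$. Since $N\varepsilon^{2+\alpha}=1$, we obtain $\mathsf EY_N^2\le C\sum_k2^k4^{-k}$.

Inequality (5) follows from Young's inequality and Lemma 4.1. If $L_N(t)\le L_N(t')$, then (4) and (5) give $\mathcal E_p(t)\le\mathcal E_p(t')+\frac14\mathcal E_p(t)+\frac14\mathcal E_p(t')+CR_N$, and (6) follows. □

To finish the proof of Theorem 3.1, use (6) with $t=\hat t_N^{MER}$ and $t'=\theta$. Since $1+\alpha\le2$, we have $\mathsf ER_N\le C\varepsilon^{1+\alpha}$. □

### Proof of Theorem 3.2

For almost every $p$, the function $q\mapsto S(\theta_q)$ has the finite derivative $v=v(p)$ at $p$. Fix such a $p$. Then $\Lambda(x)=vx^2/2+o(x^2)$, so (3) holds with $\alpha=1$. We transfer this expansion to $\mathcal E_p$ by convex duality, as in the theory of epi-derivatives [15, Chapter 13].

Put $\delta=N^{-1/3}$. Almost surely, $L_N(t)$ and $L_p(t)$ depend on $t$ only through $\tau=(S(t)-S(\theta))/\delta$. Write

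$$D_N(\tau)=\delta^{-2}\mathcal E_p(t),\qquad W_N(\tau)=\delta^{-2}\big(X_N(t)-X_N(\theta)\big).$$

The value $\hat\tau_N$ corresponding to $\hat t_N^{MER}$ minimizes $D_N+W_N$. By the two lemmas, $D_N(\hat\tau_N)$ and $\hat\tau_N$ are $O_P(1)$. For fixed $y$, identity (2) with $x=\delta y$ gives

$$D_N(\tau)\ge y\tau-vy^2/2+o(1),\tag{8}$$

where the remainder does not depend on $\tau$. Equality holds at the point corresponding to $\theta_{p+\delta y}$, and that point tends to $vy$.

Suppose $v=0$. Since $y$ in (8) is arbitrary, $\hat\tau_N\to0$ in probability. By (7), $0\le D_N(\hat\tau_N)\le|W_N(\hat\tau_N)|\to0$ in probability, as claimed.

Suppose $v>0$. Then $0<S(\theta)<2$. Taking $y=\tau/v$ in (8), we obtain two facts:

(a) $\liminf D_N(\tau_N)\ge\tau^2/(2v)$ for every sequence $\tau_N\to\tau$;

(b) $D_N(\tau_N)\to\tau^2/(2v)$ for some sequence $\tau_N\to\tau$.

The function $\delta D_N$ is 1-Lipschitz, so (b) implies $\delta D_N(\tau)\to0$. Recall that $L_p=p+H_2-pS$. Hence the interval corresponding to $(\tau_1,\tau_2]$ has $H_2$-measure $\delta p(\tau_2-\tau_1)+o(\delta)$ and $H_1$-measure $\delta(1-p)(\tau_2-\tau_1)+o(\delta)$. The covariances of $W_N$ therefore converge to those of $\sigma W$. Its summands are $O(\delta)$, so the finite-dimensional distributions converge by Lindeberg's theorem.

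For $\tau_1<\tau<\tau_2$, write the increments of $W_N$ over $(\tau_1,\tau]$ and $(\tau,\tau_2]$ as $\sum U_j$ and $\sum V_j$, with one term for each observation. The intervals are disjoint, so

$$\mathsf E\Big(\sum U_j\Big)^2\Big(\sum V_j\Big)^2\le\sum\mathsf EU_j^2V_j^2+3\sum\mathsf EU_j^2\sum\mathsf EV_j^2\le C(\tau_2-\tau_1)^2 .$$

By the moment criterion [16, Theorem 15.6], $W_N\Rightarrow\sigma W$ uniformly on compact intervals.

Every subsequence has a further subsequence along which $(W_N,\hat\tau_N)\to(\sigma W,\hat\tau)$ almost surely, after passing to a Skorokhod representation. By (a) and (b), for every $\tau$,

$$\frac{\hat\tau^2}{2v}+\sigma W(\hat\tau)\le\liminf(D_N+W_N)(\hat\tau_N)\le\limsup(D_N+W_N)(\hat\tau_N)\le\frac{\tau^2}{2v}+\sigma W(\tau).$$

Thus $\hat\tau$ minimizes the right side, and by Brownian scaling it has the law of $(2\sigma v)^{2/3}Z$. Taking $\tau=\hat\tau$ gives $D_N(\hat\tau_N)\to\hat\tau^2/(2v)$, which is the stated limit. □

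### Proof of Theorem 3.3

We use the following form of Sard's theorem.

**Lemma 4.3.** *If $s\ge2$ and $\eta^{(s-1)}$ is locally Lipschitz, then the set of critical values of $\eta$ is $\mathcal H^{1/s}$-null.*

*Proof.* Work on a unit interval. The isolated critical points are countable; let $F$ be the set of the others. By Rolle's theorem, $\eta',\dots,\eta^{(s-1)}$ vanish on $F$. Hence $|\eta(t')-\eta(t)|\le C|t'-t|^s$ for $t\in F$, so Lebesgue null subsets of $F$ have $\mathcal H^{1/s}$-null images.

At almost every $t\in F$ we also have $\eta^{(s)}(t)=0$. For any $\zeta>0$, these points lie in the increasing union of the sets

$$F_k=\{t\in F:\ |\eta(t')-\eta(t)|\le\zeta|t'-t|^s\text{ whenever }|t'-t|\le1/k\}.$$

Since $\mathcal H^{1/s}(\eta(F_k))\le\zeta^{1/s}$ for all $k$ and $\zeta$ is arbitrary, the lemma follows. □

Discard the countably many priors at which $L^*$ is not differentiable. For the others $\theta$ is unique, because $S$ is strictly increasing.

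*Infinite $\theta$.* The priors for which $-\infty$ is optimal form an interval, and so do those for which $+\infty$ is optimal. Discard the endpoints. Then $\Lambda=0$ near zero, so (3) holds with exponent $2s-1$ in place of $\alpha$. As $\theta\in T_N$, relation (6) gives the rate $N^{-2s/(2s+1)}$.

Now let $\theta$ be finite and put $u=L_p'$, so that $u(\theta)=0$ and $u'(\theta)\ge0$. Let $I$ be a compact interval centred at $\theta$, and let $t^*$ minimize $L_N*K_\kappa$ on $I$. By (7), $\sup|X_N|=O_P(N^{-1/2})$. Hence $t^*\to\theta$ in probability. Since $(L_N*K_\kappa)'=u_N$, with probability tending to one

$$t^*\in T_N,\qquad L_N(\hat t_N^{EBC})\le L_N(t^*).\tag{9}$$

In particular, $\hat t_N^{EBC}\to\theta$ in probability.

*The case $u'(\theta)>0$.* Choose $I$ so that $u'\ge2c$ on it. We have $u_N'=u'*K_\kappa+X_N*K_\kappa''$. The first term tends to $u'$ uniformly on $I$, and the second is uniformly $O_P(\kappa^{-2}N^{-1/2})=o_P(1)$. So, with probability tending to one, $u_N'\ge c$ on $I$ and $|\hat t_N^{EBC}-\theta|\le|u_N(\theta)|/c$.

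The variable $u_N(\theta)$ has mean $O(\kappa^s)$ and variance $O(1/(N\kappa))$. Since $\mathcal E_p(t)\le C(t-\theta)^2$ on $I$, the rate is again $N^{-2s/(2s+1)}$.

*The case $u'(\theta)=0$.* Write $u=(h_1+h_2)(\eta-p)$, where $\eta=h_2/(h_1+h_2)$. Then $p$ is a critical value of $\eta$. If $\alpha\ge1/s$, Lemma 4.3 allows us to discard all such priors.

Let $\alpha<1/s$. By Lemma 4.1 we may assume (3). In the notation of Lemma 4.2, $\kappa\le C\varepsilon^\alpha$ and $\kappa^{s+1}\le C\varepsilon^{1+\alpha}$. Since $S$ is Lipschitz near $I$, relations (4) and (5) give

$$|X_N*K_\kappa(t)-X_N(\theta)|\le\tfrac14\mathcal E_p(t)+CR_N,\qquad t\in I.$$

By Taylor's formula, $L_p*K_\kappa=L_p+\mu\kappa^2u'+O(\kappa^{s+1})$ on $I$, where $\mu=\frac12\int z^2K(z)\,dz$. For $s\ge3$ we have $\mu=0$. For $s=2$ put $x=\kappa\sqrt{8\mu}$. Then

$$0\le\mathcal E_p(t+x)+\mathcal E_p(t-x)\le2\mathcal E_p(t)+8\mu\kappa^2u'(t)+C\kappa^3 .$$

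In both cases, therefore, $-\mu\kappa^2u'(t)\le\frac14\mathcal E_p(t)+C\kappa^{s+1}$ on $I$.

Substitute these bounds into $L_N*K_\kappa(t^*)\le L_N*K_\kappa(\theta)$ and use $u'(\theta)=0$. The result is $\mathcal E_p(t^*)\le\frac12\mathcal E_p(t^*)+CR_N$. Finally, (9) and (6) give $\mathcal E_p(\hat t_N^{EBC})=O_P(\varepsilon^{1+\alpha})$. □

### Proof of Theorem 3.4

Fix an even, positive $C^\infty$ function $\varphi$ with $\int\varphi=2$ and $\varphi=1/4$ on $[-3,3]$. Call $\eta\colon\mathbb R\to[1/4,3/4]$ *admissible* if it is nondecreasing, $\eta(-t)=1-\eta(t)$, and $\eta^{(s-1)}$ is Lipschitz. We describe such functions only on $[0,\infty)$.

An admissible $\eta$ defines the probability densities $h_1=\varphi(1-\eta)$ and $h_2=\varphi\eta$. They form a pair of the kind required in the theorem. If $\eta(\theta)=p$, the excess error of this pair is

$$\mathcal E_p^\eta(t)=\int_\theta^t\varphi(z)(\eta(z)-p)\,dz.\tag{10}$$

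Given $N$ and a level $e>0$, put $Q_\eta(p)=\mathsf P_\eta\{\mathcal E_p^\eta(\hat t_N)>e\}$.

**Lemma 4.4.** *Let $\eta,\tilde\eta$ be admissible and let $M\ge\exp\big(4N\int\varphi(\eta-\tilde\eta)^2\big)$. If $\max\{\mathcal E_p^\eta(t),\mathcal E_p^{\tilde\eta}(t)\}>e$ for every $t$, then*
$$Q_\eta(p)\ge\frac1{4M}\qquad\text{or}\qquad Q_{\tilde\eta}(p)\ge\frac12 .$$

*Proof.* The density of $\xi_j$ is $\varphi\,(w_j+(1-2w_j)\eta)\ge\varphi/4$. Hence

$$\mathsf E_\eta(d\mathsf P_{\tilde\eta}/d\mathsf P_\eta)^2\le\Big(1+4\int\varphi(\eta-\tilde\eta)^2\Big)^N\le M .$$

By the Cauchy–Schwarz inequality,

$$1-Q_{\tilde\eta}(p)\le\mathsf P_{\tilde\eta}\{\mathcal E_p^\eta(\hat t_N)>e\}\le\sqrt{MQ_\eta(p)}.\qquad\square$$

**The case $\alpha<1/s$.** We construct a random smooth function $\eta$ whose critical values contain a Cantor set of dimension $\alpha$. The set is random so that knowing $p$ does not reveal the threshold.

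Choose an integer $m\ge4$ so large that $\rho=m^{-1/\alpha}$ satisfies $(m+2)\rho/(1-\rho)\le1/2$. Note that $\rho m^s<1$.

To finite words $y$ in the alphabet $\{0,\dots,m-1\}$ attach closed intervals $J_y$, starting from $J_\varnothing=[1,2]$. A word of length $k$ has an interval of length

$$\ell_k=m^{-k}\,\frac{k+2}{2k+2}.$$

The intervals $J_{y0},\dots,J_{y(m-1)}$ are equally spaced from left to right in $J_y$, and the outer two contain its endpoints. The gaps between neighbouring children of level $k$ have length $m^{1-k}/(2(m-1)k(k+1))$. We call $(0,1)$ and $(2,3)$ the gaps of level zero. Each infinite word $x$ determines a point $t_x$.

Let $\omega=(\omega_y)$ be a family of zeros and ones indexed by the finite words. Put

$$\eta_\omega(t_x)=\frac58+\frac18\sum_{k\ge1}\rho^k\big(x_k+3\omega_{x_1\dots x_{k-1}}\big),$$

and let $\eta_\omega(0)=1/2$ and $\eta_\omega=3/4$ on $[3,\infty)$. Fix a nondecreasing $C^\infty$ function $\psi$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. On each gap $(a,b)$, define $\eta_\omega$ as $\eta_\omega(a)$ plus the step

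$$\big(\eta_\omega(b)-\eta_\omega(a)\big)\,\psi\Big(\frac{t-a}{b-a}\Big).$$

If $x$ and $x'$ first differ at position $k$ and $x_k<x_k'$, the choice of $m$ gives

$$\rho^k/16\le\eta_\omega(t_{x'})-\eta_\omega(t_x)\le m\rho^k/8.\tag{11}$$

Also $5/8\le\eta_\omega(t_x)\le11/16$. Thus $\eta_\omega$ is nondecreasing. Its total increase over the intervals of level $k$ is $O(m^k\rho^k)$, which tends to zero. Hence $\eta_\omega-1/2$ is the sum of all the steps. The derivatives of orders $1,\dots,s$ of the sum of the steps of level $k\ge1$ are bounded by $C(\rho m^s)^kk^{2s}$, and this is summable. So $\eta_\omega\in C^s$, and it is admissible.

Now let the digits of $x$ and the entries of $\omega$ be independent and uniform, and put $p=\eta_\omega(t_x)$. Given $N$, take the least $k\ge2$ with $N\rho^{2k}m^{-k}\le1$. Since $m^{-k}=\rho^{\alpha k}$, there is $c=c(\alpha)>0$ such that

$$e:=cN^{-(1+\alpha)/(2+\alpha)}<\rho^km^{-k}/128 .$$

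Write $y=x_1\dots x_{k-1}$ and consider the disjoint events

$$\Omega_0=\{0<x_{k-1}<m-1,\ x_k=3,\ \omega_y=0\},\qquad \Omega_1=\{0<x_{k-1}<m-1,\ x_k=0,\ \omega_y=1\}.$$

Each has probability $(m-2)/(2m^2)$. Map $(x,\omega)\in\Omega_0$ to $(\tilde x,\tilde\omega)\in\Omega_1$ by changing $x_k$ to $0$, changing $\omega_y$ to $1$, and interchanging $\omega_{y0z}$ with $\omega_{y3z}$ for all finite words $z$. This bijection preserves the measure and the value of $p$.

The functions $\eta_\omega$ and $\eta_{\tilde\omega}$ differ by at most $C\rho^k$, and only on $J_y$ and the two adjacent gaps. Both gaps have level $k-1$, by the restriction on $x_{k-1}$. Hence

$$N\int\varphi(\eta_\omega-\eta_{\tilde\omega})^2\le CN\rho^{2k}m^{-k}\le C.$$

For $\eta_\omega$, the point $t_x\in J_{y3}$ is an optimal threshold, and $p-\eta_\omega\ge\rho^k/16$ on $J_{y2}$ by (11). By (10), every $t\le\min J_{y2}$ has excess error at least $\rho^k\ell_k/64>e$. For $\eta_{\tilde\omega}$, the point $t_{\tilde x}\in J_{y0}$ is optimal, and in the same way every $t\ge\max J_{y1}$ has excess error greater than $e$. These two ranges cover all thresholds.

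Lemma 4.4 therefore applies with a constant $M$, and it gives $Q_{\eta_\omega}(p)+Q_{\eta_{\tilde\omega}}(p)\ge1/(4M)$. Integrating over $\Omega_0$, we obtain $\mathsf E_{x,\omega}Q_{\eta_\omega}(p)\ge c_1>0$ for all $N$. By Fatou's lemma,

$$\mathsf E_{x,\omega}\limsup_{N\to\infty}Q_{\eta_\omega}(p)\ge c_1 .$$

So for some $\omega$, the Borel set $E=\{p:\limsup_NQ_{\eta_\omega}(p)>0\}$ has positive measure under the law $\lambda$ of $\eta_\omega(t_x)$.

By (11), an interval shorter than $\rho^k/16$ has $\lambda$-measure at most $m^{-k}=\rho^{\alpha k}$. Hence $\lambda(I)\le C|I|^\alpha$ for all intervals $I$, and $\mathcal H^\alpha(E)\ge\lambda(E)/C>0$.

**The case $\alpha\ge1/s$.** It suffices to produce a set of priors of positive Lebesgue measure, denoted by $|\cdot|$. Put $\gamma=2s/(2s+1)$ and use the level $e=N^{-\gamma}/20$.

Perturbing at every scale with a fixed amplitude would destroy smoothness, while the usual decreasing amplitudes lose the critical rate. We therefore let the proportion of perturbed intervals react to the behaviour of the estimator.

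Start with a smooth admissible function of slope $1/8$ on $[1,2]$. Fix a $C^\infty$ function $\chi$ with values in $[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$. A *bump of amplitude $a$* on a dyadic cell $[z,z+\ell]\subset[1,2]$ is the function $a\ell^s\chi((t-z)/\ell)$.

The construction proceeds in stages $i=1,2,\dots$, each made of steps that add finitely many bumps. Stage $i$ uses the amplitude $a=2^{-i}/(16\|\chi'\|_\infty)$, and the cells used within one stage do not overlap. Hence all functions obtained have slope in $[1/16,3/16]$ on $[1,2]$, and their derivatives up to order $s$ are uniformly bounded. They are admissible, and so is their uniform limit.

*One step.* Let $\eta$ be the current function, and let $F\subset[1,2]$ be the part not yet used in the current stage. Suppose that $|F|\ge1/2$ and that a number $\beta\in(0,1/32]$ is given. Divide $F$ into dyadic cells of a small length $\ell$, and put

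$$N=\big\lceil(a\ell^s)^{-(2s+1)/s}\big\rceil,\qquad M=\exp(4a^{-1/s}).$$

Then $(a\ell^s)^2\ge N^{-\gamma}$ and $Na^2\ell^{2s+1}\le2a^{-1/s}$. Add a bump to each cell independently with probability $\beta$. Call the result $\eta_\omega$, and let $G$ be the union of the chosen cells. Define

$$U=\{p:Q_{\eta_\omega}(p)\ge1/(4M)\},\qquad V=\{p\in\eta(G):Q_{\eta_\omega}(p)\ge1/2\}.$$

Let $p=\eta(\theta)$ with $\theta$ in the middle third of a cell $J$. Such priors fill a set of measure at least $1/96$. Fix the choices in all other cells. Adding the bump on $J$ moves the optimal threshold, within $J$, by at least $\frac{16}3a\ell^s$.

By (10), the excess error is monotone on each side of the optimal threshold, and on $[1,2]$ it is at least $1/128$ times the squared distance to that threshold. Thus for every $t$, one of the two excess errors is at least $(a\ell^s)^2/18>e$. By Lemma 4.4, either $p\in U$ when $J$ is not chosen, or $p\in V$ when $J$ is chosen. Averaging and integrating over $p$ gives

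$$\mathsf E_\omega\big(2|U|+|V|/\beta\big)\ge1/96 .$$

The integrand is at most $2+1/\beta$, and $\mathsf P_\omega\{|G|>2\beta\}\le\ell/\beta$ by Chebyshev's inequality. So for every sufficiently small $\ell$ there is an outcome with $|G|\le2\beta$ and

$$|U|\ge1/300\qquad\text{or}\qquad|V|\ge\beta/300 .$$

We take this $\eta_\omega$ as the new current function. The step is of the *first type* if $|U|\ge1/300$, and of the *second type* otherwise.

*One stage.* Begin with $\beta=1/32$. Halve $\beta$ after a step of the first type, and keep it after a step of the second type. End the stage as soon as the sum of $\beta$ over its steps of the second type reaches $1/32$. For each type the sum of $\beta$ is at most $1/16$. The cells used therefore have total length at most $1/4$, and the requirement $|F|\ge1/2$ is always met.

*Passage to the limit.* Choose the successive lengths $\ell$ so small that the sample sizes increase and the following holds. After a step with parameters $N,M,e$, the uniform norms of all later changes sum to at most $\min\{e/8,\,1/(8MN)\}$. The functions then converge uniformly to an admissible $\eta_\infty$.

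Passing from the result of that step to $\eta_\infty$ changes excess errors by at most $e/2$. It changes the law of the sample of size $N$ by at most $1/(8M)$ in total variation. Hence

$$\mathsf P_{\eta_\infty}\big\{\mathcal E_p^{\eta_\infty}(\hat t_N)>N^{-\gamma}/40\big\}\ge\begin{cases}1/(8M),&p\in U,\\ 1/4,&p\in V.\end{cases}\tag{12}$$

Suppose that some stage never ends. It contains infinitely many steps of the first type, since otherwise $\beta$ would stabilize and the stage would end. The priors that lie in infinitely many of the corresponding sets $U$ have measure at least $1/300$. Since $M$ is constant within a stage, (12) proves the theorem.

Suppose instead that every stage ends. On the unused set $F$, the current function equals the function at the start of the stage, which is strictly increasing on $[1,2]$. So the sets $V$ of one stage are disjoint up to null sets, and their union has measure at least $1/(32\cdot300)$. The priors that lie in infinitely many of these unions have at least the same measure, and (12) again proves the theorem. □

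## 5. Concluding remarks

The comparison of the two methods in [1] depends on how many priors one is willing to exclude. Over all continuous distributions, the MER estimator has the best guaranteed order for every $\alpha$. Over $\mathcal P_s$ with $s\ge2$, it remains optimal for $\alpha<1/s$, and the whole advantage of smoothing appears at once at $\alpha=1/s$. The EBC estimator is optimal on both sides of this jump with the same bandwidth.

These results concern a fixed pair of distributions. The upper bounds are not uniform in $p$, and the lower bound is attained along sample sizes that may depend on $p$. Theorem 3.3 uses the positivity of $h_1+h_2$; we have not determined the rates for smooth densities with common zeros when $\alpha\ge1/s$.
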